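# Rooted and Subset Vertex-Connectivity Network Design in Deterministic Time Single-Exponential in Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue, Nishino, and Yasuda optimize over Steiner trees and vertex-connected networks by storing all feasible solutions in a zero-suppressed binary decision diagram (ZDD). We consider a common generalization of their two constraints: terminals need up to $k$ internally disjoint paths to one of a few roots, and the other vertices need none. This covers rooted and subset $k$-connectivity with Steiner vertices. For these two problems, on undirected graphs with $n$ vertices and treewidth $w$, we find a minimum-cost network deterministically in $2^{\mathrm{poly}(k)\,w}\,n$ operations. The best earlier bound that we know is doubly exponential in $w$. The proof rests on an exact characterization of rooted vertex-connectivity by $O(k^4)$ conditions of element-connectivity type. With an additional factor polynomial in the budget, the algorithm gives $(1-c)$-approximations for monotone submodular objectives of curvature $c$. We also show that ZDDs for vertex-connected networks can need $2^{\Omega(w\log w)}$ nodes under every variable order.

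## 1 Introduction

Submodular function maximization (SFM) over graphs asks for a subgraph of a prescribed shape whose vertices are as valuable as possible. Sakaue, Nishino, and Yasuda (2018) compile the feasible subgraphs into a ZDD and obtain a $(1-c)$-approximation by dynamic programming (DP) on it. Two of their problems concern sensor networks. The *submodular Steiner tree problem* (SSTP) connects given terminals, and the *submodular vertex-connected network problem* (SVCNP) requires a network with no cut vertex.

The cost of this approach lies in the constraint. Their bound on ZDD size grows as $2^{O(w\log w)}$ with the pathwidth $w$, and the usual top-down construction did not apply to SVCNP. This raises a basic question: how much must a DP remember in order to enforce fault tolerance?

We study the question when both features are present, so that terminals must survive failures and may be joined through optional *Steiner vertices*. Three classical problems have this form. In each, the paths must be internally vertex-disjoint.

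**Rooted connectivity:** Every terminal $t$ needs $\rho(t)\le k$ paths to a root.

**Subset connectivity:** Every two terminals need $k$ paths.

**Node-type connectivity:** Every two terminals $s,t$ need $\min\{\rho(s),\rho(t)\}\le k$ paths.

Steiner vertices are the main difficulty. A feasible network need not be $k$-vertex-connected, so a criterion for the connectivity of a whole graph does not suffice.

### 1.1 Our Contribution

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and treewidth $w\ge1$. A *network* is a subgraph $H$ of $G$. We are given mandatory vertices $V_0\subseteq V$ and $q\ge1$ *demands* $(r_j,T_j,k_j)$, where $r_j\in V_0$, $T_j\subseteq V$, and $1\le k_j\le k$. A network is *feasible* if it contains $V_0$ and, for each $j$, every $t\in T_j\cap V(H)$ other than $r_j$ has $k_j$ internally disjoint paths to $r_j$ in $H$. For weights $g$ of either sign on vertices and edges, we consider

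$$(1)\qquad \text{maximize } g(H)\quad\text{subject to } H \text{ feasible}.$$

We solve problem (1) exactly and deterministically in $2^{O(q^2k^{14}w)}n$ operations. Each of the three problems above needs $q\le k^2$ demands. For fixed $k$, they therefore take $2^{O(w)}n$ operations, the form of bound that Bodlaender et al. (2015) obtained for Steiner tree.

There are two main new ingredients. The first reduces rooted vertex-connectivity to element-connectivity with a number of conditions independent of the graph. The second expresses these conditions, Steiner vertices included, by a determinant with $\mathrm{poly}(k)$ columns per vertex.

As a consequence, we obtain the $(1-c)$ guarantee for SVCNP in time single-exponential in $w$ and polynomial in $n$ and the budget. We prove that an algorithm that builds the ZDD cannot do so.

### 1.2 Related Work

The closest work is by Chalermsook et al. (2018). They solve subset connectivity and rooted vertex-connectivity with several roots in time doubly exponential in $k$ and $w$. For rooted *edge*-connectivity, Chalermsook et al. (2021) improved this to $2^{O(k^4w\log(kw))}n$. For fixed $k$, our result improves both bounds. Feldmann, Mukherjee, and van Leeuwen (2022) allow arbitrary pairs, with the sum of all requirements as a further parameter. Some restriction is needed, since Steiner forest is NP-hard at treewidth 3 (Bateni, Hajiaghayi, and Marx 2011).

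Single-exponential treewidth algorithms for ordinary connectivity are due to Cygan et al. (2011) and Bodlaender et al. (2015). From the latter we take the method of keeping a best basis of partial solutions. Single-exponential bounds in other parameters are known for $k$-edge-connected spanning subgraphs (Agrawal et al. 2022) and 2-vertex-connectivity augmentation (Koana and Kumabe 2026). Kluk and Nederlof (2025) prove $2^{\Omega(w\log\log w)}$ lower bounds for pure DP on several connectivity problems.

Chuzhoy and Khanna (2012) reduce vertex-connectivity to $O(k^3\log n)$ element-connectivity instances. That logarithm would enter our exponent. Nutov (2012) avoids it in approximation algorithms for the rooted problem by using uncrossable families. Our exact characterization uses the reduction lemma of Hind and Oellermann (1996), spider decompositions (Klein and Ravi 1995; Chuzhoy and Khanna 2008; Chekuri and Korula 2009), and the codes of Kautz and Singleton (1964).

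Our determinant builds on algebraic connectivity tests (Linial, Lovász, and Wigderson 1988; Cheung, Lau, and Leung 2013) and is related to the matroid formulation of Frank (2009). To shrink partial solutions, we adapt the cut-covering argument of Kratsch and Wahlström (2020), with the truncation idea of Liu (2023). Saranurak and Yingchareonthawornchai (2022) give related sparsifiers for vertex cuts.

For SFM, logarithmic approximations are known under monadic second-order constraints at bounded treewidth (Ishihata, Maehara, and Rigaux 2018) and for orienteering (Belgi and Nutov 2026). Our contribution concerns running time, and we do not improve these ratios.

## 2 Signature-based Algorithm

We first state the reduction to element-connectivity. We then describe the vectors that summarize partial solutions, and finally the algorithm. The theorems are proved in the appendix.

### 2.1 Reduction to Element-Connectivity

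Let $H$ be a graph, $T$ an independent set of its vertices, and $r\in T$. A *cut* is any set of fewer than $k$ vertices. We call $T$ *rooted* if no cut avoiding $r$ and $t$ separates them, for any $t\in T$. We call $P\subseteq T$ *linked* if no cut disjoint from $P$ separates two members of $P$. By Menger's theorem, being linked is the usual $k$-element-connectivity. The difference between the two notions is that members of a linked set never fail.

Fix a prime $p$ with $2k^2<p\le4k^2$. A *typing* gives each $t\in T\setminus\{r\}$ a *type* $\tau(t)\in\mathbb F_p^{k+1}$. For $1\le j\le k$, we call $u\in T$ a *$j$-partner* of $t$ if $u=r$, or if $j$ is the last coordinate in which $\tau(u)$ and $\tau(t)$ agree. For $\alpha,\beta\in\mathbb F_p$, let

$$P_{\alpha,\beta}:=\{r\}\cup\Big\{t\in T\setminus\{r\} \;\Big|\; \sum_{i=1}^{k+1}\tau_i(t)\alpha^{i-1}=\beta\Big\}.$$

**Theorem 1.** *The set $T$ is rooted if and only if some typing satisfies the following conditions.*

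*(E) Every $P_{\alpha,\beta}$ is linked.*

*(S) For all $t\in T\setminus\{r\}$ and $j\le k$, no cut that avoids $t$ and its $j$-partners separates $t$ from all of them.*

The proof witnesses (S) by just $pk$ systems of disjoint trees, one for each $j$ and each value of $\tau_j$. Together with (E), this gives $O(k^4)$ conditions.

### 2.2 Signatures

We subdivide every edge of a network once and record the demands as marks. A *marked graph* has a root $r_j$ and a set of $j$-terminals for each $j\le q$, and its marked vertices are pairwise nonadjacent. It is *good* if, for each $j$, the $j$-terminals together with $r_j$ are rooted with parameter $k_j$. By Menger's theorem, a network containing $V_0$ is feasible exactly when its subdivision is good.

A *fragment* $A$ is a marked graph that may lack some roots, with a *boundary* $W\subseteq V(A)$ of size $O(w)$. A *completion* $Y$ is another such graph that meets $A$ exactly in $W$, has the same marks on $W$, and contains the missing roots. Vertices outside $W$ may be renamed. Thus fragments with the same marked boundary and the same roots have the same completions. Two such fragments $A,A'$ are *equivalent* if, for every $Y$, the graph $A\cup Y$ is good exactly when $A'\cup Y$ is.

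From now on, let $m:=q^2k^{14}w$.

**Theorem 2.** *There is a deterministic algorithm that takes a fragment $A$ and runs in time $2^{O(m)}|A|^{O(1)}$. It either correctly reports that $A\cup Y$ is never good, or returns an equivalent fragment of size $O(qk^8w)$ and a finite set $\Phi(A)\subseteq\mathbb Q^D$, where $D=2^{O(m)}$. Every completion $Y$ has a subspace $K_Y\subseteq\mathbb Q^D$, independent of $A$, such that*

$$(2)\qquad A\cup Y\text{ is good}\iff\Phi(A)\not\subseteq K_Y.$$

We call $\Phi(A)$ the *signature* of $A$. A ZDD merges two partial solutions only if they have the same feasible completions. By (2), we may discard a partial solution whenever its signature is spanned by those of better ones.

### 2.3 BasisDP

We compute a tree decomposition of width at most $2w+1$ in $2^{O(w)}n$ time (Korhonen 2021). We make it nice, with $O(wn)$ nodes that introduce a vertex, introduce an edge, forget a vertex, or join two children. The leaf bags and the root bag are empty.

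A *partial network* at node $\nu$ is a subgraph of what has been introduced at or below $\nu$ that contains all mandatory vertices introduced there. Its *key* is its set of vertices in the bag. An *entry* represents a partial network by its weight, pointers to the entries that formed it, and a fragment equivalent to its subdivision. The boundary of this fragment is the key.

Candidates at $\nu$ are formed from the entries of its children in the usual way. A leaf has the empty network. A new vertex is added, or omitted if it is not mandatory. A new edge is omitted, or added if both ends are present. A forgotten vertex leaves the boundary. A join unites two entries with the same boundary.

**Algorithm 1** BasisDP

```
1: for each node ν, children first, do
2:     Form the candidates at ν.
3:     for each key do
4:         U = {0}.
5:         for each candidate A with this key, heaviest first, do
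6:             Apply Theorem 2. Skip A if it is never good.
7:             if Φ(A) is not contained in U then
8:                 Keep A with its small fragment.
9:                 U = span(U ∪ Φ(A)).
10: return the heaviest good entry at the root, if there is one.
```

**Theorem 3.** *BasisDP solves problem (1), or reports infeasibility, in $2^{O(m)}n$ operations, where additions and comparisons of weights count as single operations. Given nonnegative integer edge costs, the additional constraint that $H$ costs at most $B$ multiplies this bound by $(B+1)^2$.*

## 3 Applications

### 3.1 Minimum-Cost Survivable Networks

**Corollary 1.** *With nonnegative costs and requirements at most $k$, minimum-cost rooted, subset, and node-type connectivity on undirected graphs can be solved deterministically in $2^{\mathrm{poly}(k)\,w}n$ operations. The same holds for edge-disjoint paths.*

*Proof.* Let the weights be the negated costs, and make the terminals and the root mandatory. Put $T_h=\{t\mid\rho(t)\ge h\}$. Rooted connectivity consists of the demands $(r,T_h,h)$ for $h\le k$.

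For node types, choose $\min\{h,|T_h|\}$ roots in $T_h$, and impose $(r,T_h,h)$ for each such root $r$. These demands are necessary. They also suffice. If $s,t\in T_h$ are not roots, then a set of fewer than $h$ other vertices of the subdivision misses some root, and both $s$ and $t$ remain connected to that root. Subset connectivity is a special case.

For edge-disjoint paths, replace each vertex by $k$ copies, one of which inherits its role. Replace each edge by a vertex of the same cost, joined by free edges to all copies of its ends. The treewidth is at most $k(w+1)$. A cut leaves a copy of every original vertex, so only its edge-vertices matter. ∎

Planar graphs have treewidth $O(\sqrt n)$, so these problems take $2^{\mathrm{poly}(k)\sqrt n}$ operations on them.

### 3.2 Submodular Network Design

Let $f:2^V\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$. Its *curvature* is the least $c\ge0$ such that $f(S\cup\{v\})-f(S)\ge(1-c)f(\{v\})$ whenever $v\notin S$.

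**Corollary 2.** *For nonnegative integer edge costs, a $(1-c)$-approximate maximizer of $f(V(H))$ over feasible networks of cost at most $B$ can be found in $2^{O(m)}(B+1)^2n$ operations. Over $k$-vertex-connected networks of cost at most $B$, one can be found in $2^{\mathrm{poly}(k)\,w}(B+1)^2n^2$ operations.*

*Proof.* Give vertex $v$ the weight $f(\{v\})$, and give edges weight zero. Every network satisfies $(1-c)g(H)\le f(V(H))\le g(H)$, so Theorem 3 gives the first claim.

A $k$-vertex-connected network has minimum degree at least $k$, so some bag contains $k+1$ of its vertices. We try all $2^{O(w)}n$ choices of these vertices as $V_0$, and impose $(r,V,k)$ for $k$ of them. Every cut misses one of these roots. Hence the feasible networks are exactly the $k$-vertex-connected networks containing $V_0$. ∎

SVCNP is the second case with $k=2$. SSTP is the first case with the single demand $(r,V,1)$, after which we take a spanning tree.

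### 3.3 Comparison with ZDDs

**Theorem 4.** *For even $w\ge4$, let $G=K_{w,\,w^4+w}$, which has pathwidth at most $w$. Under every variable order, a ZDD storing the 2-vertex-connected subgraphs of $G$ has at least $(w-1)!!=2^{\Omega(w\log w)}$ nodes. This holds with or without variables for vertices.*

With unit costs and $B=|E|$, Corollary 2 takes $2^{O(w)}$ operations on these graphs.

## 4 Conclusions and Discussions

For fixed $k$ and $q$, a DP needs to keep only $2^{O(w)}$ partial solutions per bag to enforce vertex-connectivity demands, and it can select them deterministically. The result is theoretical. We have not optimized the polynomial in $k$, and we make no claim about practical speed.

Theorem 2 does not extend to digraphs, even for $k=2$ and one root. For a perfect matching $\mu$ on $W$, let $A_\mu$ have a vertex for each pair in $\mu$, with an arc from the root and arcs to both members of the pair. Let $Y_\mu$ have a terminal for each pair outside $\mu$, with arcs from both members. Then $A_\mu\cup Y_{\mu'}$ is feasible exactly when $\mu=\mu'$, which forces $D\ge(|W|-1)!!$.

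## Appendix

### Proof for Theorem 1

We use the following result, which is also proved by Chekuri and Korula (2009).

**Lemma 1** (Hind and Oellermann 1996). *If an independent set $P$ is linked in $H$, and an edge $e$ has no end in $P$, then $P$ is linked in $H-e$ or in $H/e$.*

Suppose that $P$ is linked and $|P|\ge2$. Apply Lemma 1 until the vertices outside $P$ are independent, and delete those with fewer than two neighbors. Undoing the contractions gives a *tree system* for $P$. This is a family of disjoint trees in $H-P$, each with at least two *attachments*, which are edges to distinct members of $P$. After fewer than $k$ trees are removed, the remaining trees and attachments still connect $P$. In particular, each member of $P$ is attached to at least $k$ trees.

A *spider* consists of at least two paths that share only their first vertex, the *center*, and end at distinct *feet* in $P$. Its *body* is the spider without its feet, and it avoids $P$.

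The attachments of a tree can be covered by spiders with disjoint bodies (Klein and Ravi 1995). Root the tree, and take a deepest vertex whose subtree has at least two attachments. The paths from this vertex to those attachments form a spider. Remove the subtree and repeat. If exactly one attachment remains, join it to the last center through the remaining tree. Doing this in every tree gives spiders with disjoint bodies such that each member of $P$ is a foot of at least $k$ of them.

**Necessity.** Suppose that $T$ is rooted. Every subset of $T$ containing $r$ is linked, so (E) holds for any typing. We choose $\tau_1,\dots,\tau_{k+1}$ in order.

Once $\tau_j$ is chosen, where $j\le k$, we construct the spiders above for each set $\{r\}\cup\tau_j^{-1}(\gamma)$ with at least two members. We designate two feet of each spider. Each $t\ne r$ selects $k$ of its spiders, and in each a designated foot other than itself. These feet are the *level-$j$ targets* of $t$.

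We choose $\tau_i$ so that every $t$ differs from all its targets of levels below $i$, other than $r$. These constraints form a digraph of out-degree at most $k^2$. Its underlying graph is $2k^2$-degenerate, so $p$ values suffice.

A level-$j$ target other than $r$ agrees with $t$ in coordinate $j$ and differs from it in all later coordinates. Hence every level-$j$ target is a $j$-partner. A cut misses one of the $k$ bodies that $t$ selected, which proves (S).

**Sufficiency.** Let $C$ be a cut avoiding $r$ and $t$. Each vertex of $C$ is a $j$-partner of $t$ for at most one $j$. Choose $j\le k$ such that $C$ contains no $j$-partner. By (S), $t$ is connected in $H-C$ to a $j$-partner $u$. If $u=r$, we are done.

Otherwise, all terminals of type $\tau(u)$ are $j$-partners, so none lies in $C$. Regard types as polynomials of degree at most $k$. The type of each member of $C\cap T$ agrees with $\tau(u)$ at no more than $k$ points. Since $k(k-1)<p$, all these types differ from $\tau(u)$ at some point $\alpha$. The set $P_{\alpha,\beta}$ containing $u$ therefore avoids $C$. By (E), $u$ is connected to $r$ in $H-C$. ∎

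### Proof for Theorem 2

Steps 1 and 2 express goodness by a determinant with local rows. Step 3 shrinks the fragment, and Step 4 expands the determinant symbolically. Every vertex $u$ has its own vector $a_u$ of $k$ indeterminates.

#### Step 1: A determinant for connectivity

Let $J$ be a graph with $r\in P\subseteq V(J)$. Each vertex $v$ has a vector $x_v$ of $k$ unknowns. An *admissible system* consists of $x_r=0$ and, for each $v\ne r$, exactly $k$ equations of the form

$$(3)\qquad b\cdot(x_v-x_u)=0.$$

In each equation, $u$ is a neighbor of $v$. The vector $b$ is a standard unit vector if $u\in P$, and $b=a_u$ otherwise.

**Lemma 2.** *Some admissible system is nonsingular if and only if $J-C$ is connected for every cut $C$ disjoint from $P$.*

*Proof.* Suppose that $J-C$ has a component $X$ not containing $r$. The $k|X|$ linear forms belonging to $X$ lie in the span of the unknowns of $X$ and the forms $a_u\cdot x_u$ for $u\in C$. This span has dimension $k|X|+|C|$. The forms also vanish whenever all $x_v$ are equal, which imposes $k$ independent conditions on the span. Their rank is thus at most $k|X|+|C|-k<k|X|$, and the system is singular.

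For the converse, build a digraph with nodes $v^1,\dots,v^k$ for each vertex $v$. Call $u^i$ *active* if $u\in P$ or $i=1$. Add an arc from each active $u^i$ to each $v^j$ such that $v\ne r$ is a neighbor of $u$. For arc weights $\lambda$, define vectors in $\mathbb Q^k$ by

$$h(r^i)=e_i,\qquad h(v^j)=\sum_{u^i}\lambda(u^i,v^j)\,h(u^i).$$

Let $\Lambda$ be the coefficient matrix among the nodes $v^j$ with $v\ne r$. The polynomial $\det(I-\Lambda)$ equals 1 at $\lambda=0$, so $h$ is a rational function of $\lambda$.

For $v\ne r$, there are $k$ disjoint paths from $\{r^1,\dots,r^k\}$ to $\{v^1,\dots,v^k\}$. To see this, let $C'$ be a set of fewer than $k$ nodes. Take an $r$-$v$ path in $J$ that avoids $\{u\notin P\cup\{v\}\mid u^1\in C'\}$. It lifts to a path avoiding $C'$, since we may use any copy of $v$ and of each member of $P$. Menger's theorem gives the $k$ paths.

With $\lambda=1$ on these paths and $\lambda=0$ elsewhere, $\Lambda$ is nilpotent and $h(v^1),\dots,h(v^k)$ form a basis. Hence a generic rational $\lambda$ makes $I-\Lambda$ invertible and gives such a basis at every $v$ simultaneously. Fix this $\lambda$, and substitute $a_u=h(u^1)$ for $u\notin P$.

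Consider $x_r=0$ together with

$$\sum_{u^i}\lambda(u^i,v^j)\,h(u^i)\cdot(x_v-x_u)=0\qquad(v\ne r,\ j\le k).$$

The invertible change of variables $y(v^j)=h(v^j)\cdot x_v$ turns this system into $(I-\Lambda)y=0$, so it is nonsingular. Each equation of $v$ is a linear combination of equations (3) allowed for $v$. By multilinearity of the determinant, some admissible system is nonsingular at the substituted values. Its determinant is therefore a nonzero polynomial. ∎

#### Step 2: Local schemes

A *scheme of size $d$* is a rule of the following kind, the same for all marked graphs. Every vertex and every end of an edge receives a label of $d$ bits. Every vertex owns $d$ unknowns.

- A vertex contributes linear forms in its own unknowns, determined by its marks and label.
- An edge $uv$ contributes linear forms in the unknowns of $u$ and $v$. They are determined by the marks and labels of $u$ and $v$ and the labels of the two ends.

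Coefficients are $0$, $\pm1$, or, on an edge $uv$, signed entries of $a_u$ and $a_v$. A labeling is *accepted* if all its forms make a square matrix whose determinant is a nonzero polynomial.

We write forms as equations and use four devices. A zero form forbids a combination of labels. An unused unknown is set to zero. A *counter* is an unknown $z$ that occurs only in equations $z=0$; acceptance forces exactly one such equation, and we say that its contributor *triggers* the counter. Finally, schemes on disjoint unknowns can run side by side and share labels. Their sizes add, and the combination accepts exactly when every part does.

**Lemma 3.** *Let the labels specify an independent set $P\ni r$. There is a scheme of size $O(k^2)$ that has an accepted labeling if and only if $P$ is linked.*

*Proof.* The scheme guesses a minor and simulates an admissible system on it. It has four parts.

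*Branch sets.* Each vertex is *idle*, a *head*, or a *relay*. Members of $P$ are heads. Every non-idle vertex $v$ has a vector $x_v$, and we impose $x_r=0$. A counter forces each relay $u$ to have exactly one *link*, an edge to its *parent* $s$. The parent must be non-idle and outside $P$. The link contributes $x_u=x_s$.

A cycle of links, including an edge chosen by both of its ends, gives dependent equations. In an accepted labeling, the links therefore form disjoint trees, each with one head. These are the *branch sets*. Members of $P$ are singleton branch sets.

*Readings.* A non-idle vertex $v\ne r$ may *read* from a non-idle neighbor $u$. Each reading has an index $i\le k$, and its effect is as follows.

- If $u\in P$, it sets one chosen coordinate of $x_v-x_u$ to zero.
- If $u$ is another head, it contributes $a_u\cdot(x_v-x_u)=0$.
- If $u$ is a relay, it defines a slot $z$ of $u$ by $z=x_v-x_u$.

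An end of an edge carries at most $k$ readings.

*Slots.* A relay has $k$ *slots*, each a vector of $k$ unknowns labeled used or unused. A counter forces each used slot to be defined exactly once, and unused slots cannot be defined. The link to the parent $s$ forwards each used slot $z$ exactly once. If $s$ is a relay, the link defines a slot $z'$ of $s$ by $z'=z$. If $s$ is a head, it contributes $a_s\cdot z=0$.

*Counting.* Every non-idle $v\ne r$ has a counter for each index $i$. A reading of index $i$ by $v$ triggers this counter. For each $i$, a link triggers the counter of exactly one of its ends, chosen by its label. A tree has one more vertex than it has edges, so every branch set other than $\{r\}$ makes exactly one reading of each index. Conversely, any placement of these readings can be realized: for index $i$, let each link trigger its end farther from the reader.

The scheme has size $O(k^2)$. The link equations and slot definitions are triangular with unit diagonal in the unknowns of the relays. Eliminating them leaves one equation (3) for each reading, between the heads of the two branch sets. A reading within one branch set gives a zero form. Thus an accepted labeling gives a nonsingular admissible system on the minor formed by the branch sets. A cut disjoint from $P$ meets fewer than $k$ branch sets, none of them in $P$. By Lemma 2, $P$ is linked.

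Conversely, let $P$ be linked. If $P=\{r\}$, make all other vertices idle. Otherwise, take a tree system, and make the vertices outside it and $P$ idle. A whole tree may have too many readers for its slots, so we divide it into several branch sets.

Root each tree at a vertex with an attachment. Working upward, define the *load* of a vertex as the number of its attachments, plus the number of its children that are heads, plus the loads of its other children. A vertex becomes a head if it is the root of the tree or has load at least $k$. Otherwise it becomes a relay linked to its parent in the tree. Let $J$ be obtained from $P$, the trees, and the attachments by contracting the links.

Remove from $J$ fewer than $k$ branch sets outside $P$. The untouched trees still connect $P$. A surviving branch set that contains the root of its tree is adjacent to $P$. Any other surviving branch set outside $P$ has at least $k$ edges leading downward. Each is an attachment or enters a subtree containing an attachment, and these subtrees are disjoint. One of these routes to $P$ survives. Hence $J$ remains connected, and Lemma 2 gives a nonsingular admissible system.

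Realize each of its equations by a reading across an edge between the two branch sets. No branch set reads twice from the same branch set outside $P$, because the two equations would coincide. The number of readings passing through a relay is thus at most its load, which is less than $k$. The slots suffice, and the labeling is accepted. ∎

**Lemma 4.** *There is a scheme of size $d=O(qk^6)$ that has an accepted labeling if and only if the marked graph is good.*

*Proof.* We treat the demands side by side, so consider one demand and write $k$ for its parameter. The labels specify a typing. We check (E) with $p^2$ copies of Lemma 3.

To check (S), fix $j\le k$ and $\gamma\in\mathbb F_p$, and put $P=\{r\}\cup\tau_j^{-1}(\gamma)$. The *name* of a terminal is its type, and $r$ has a special name. We modify the scheme of Lemma 3 as follows.

1. Only members of $P\setminus\{r\}$ read, once for each index. Every head $u\notin P$ has $x_u=0$.
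2. Every non-idle vertex outside $P$ carries two names, which must agree across links.
3. For $i=1,2$, every branch set outside $P$ selects one edge to a member of $P$ that has its $i$-th name. The counting device enforces this, with selected edges in place of readings.
4. A terminal $t$ may read only from a vertex one of whose names would make a terminal a $j$-partner of $t$.

After elimination, each $t\in P\setminus\{r\}$ has $k$ equations $a_u\cdot x_t=0$. They are independent exactly when the heads $u$ are distinct. Acceptance thus gives $k$ disjoint connected sets, each adjacent to $t$ and to a $j$-partner of $t$. This implies (S) for $t$ and $j$. If all parts accept, Theorem 1 shows that the demand is met.

Conversely, suppose that the demand is met. Take the typing and spiders from the proof for Theorem 1. Use the bodies as branch sets, the centers as heads, and the names of the two designated feet as names. At most one reading passes along each path of a spider, so all parts accept.

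There are $p^2+pk=O(k^4)$ parts, each of size $O(k^2)$. ∎

#### Step 3: Small equivalent fragments

We first reduce the number of terminals, using the uncrossing argument for isolating vertex cuts (Li et al. 2021). We write $N(X)$ for the neighbors of $X$ outside $X$, and $N[X]=X\cup N(X)$.

**Lemma 5.** *In polynomial time, we can either certify that $A\cup Y$ is never good, or unmark terminals to obtain an equivalent fragment with at most $(2k-1)|W|$ terminals per demand outside the boundary and that demand's root.*

*Proof.* Fix a demand $j$, and let $T'$ be its terminals in $V(A)\setminus(W\cup\{r_j\})$. Call $X\subseteq V(A)$ *weak* if $|N(X)|<k_j$ and $r_j\notin N[X]$, with neighborhoods taken in $A$.

Unmark $t\in T'$ if every weak set containing $t$ contains another member of $T'$. One minimum-cut computation tests this. The step preserves equivalence. Indeed, if fewer than $k_j$ vertices separate $t$ from $r_j$ in $A\cup Y$, then after their removal the component of $t$ in $A$ is weak. Another terminal is therefore separated as well.

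When no step applies, each $t\in T'$ lies in a weak set $X_t$ with $X_t\cap T'=\{t\}$. The digraph with arcs from $t$ to $N(X_t)\cap T'$ has out-degree less than $k$. It therefore has an independent set $I$ with $|I|\ge|T'|/(2k-1)$.

For $t\in I$, choose $X_t$ again among the weak sets $X\ni t$ with $N[X]\cap I=\{t\}$, minimizing first $|N(X)|$ and then $|X|$. For any sets $X,X'$, we have

$$N(X\setminus N[X'])\subseteq(N(X)\setminus X')\cup(X\cap N(X')).$$

Combining this with the symmetric inclusion gives

$$|N(X\setminus N[X'])|+|N(X'\setminus N[X])|\le|N(X)|+|N(X')|.$$

For distinct $s,t\in I$, the set $X_t\setminus N[X_s]$ contains $t$, and its closed neighborhood lies in $N[X_t]$. It therefore has at least $|N(X_t)|$ neighbors, and likewise with $s$ and $t$ exchanged. Equality must hold in both bounds, so minimality gives $X_t\cap N[X_s]=\emptyset$.

If $|T'|>(2k-1)|W|$, one of these disjoint sets avoids $W$. Its neighborhood then separates a terminal from $r_j$ in every $A\cup Y$. ∎

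Next we reduce the other vertices. A *separation* $(L,R)$ of $A$ has $L\cup R=V(A)$ and no edge between $L\setminus R$ and $R\setminus L$. Its *order* is $|L\cap R|$, and its *trace* on $Z\subseteq V(A)$ is $(L\cap Z,R\cap Z)$. A set $Z^*\supseteq Z$ is a *cover* if every separation of order less than $k$ can be replaced by one with the same trace, no larger order, and $L\cap R\subseteq Z^*$.

The *torso* on $Z^*$ joins two of its vertices if $A$ has a path between them with no inner vertex in $Z^*$. Its separations are exactly the restrictions of the separations of $A$ with $L\cap R\subseteq Z^*$. Hence, if $Z^*$ is a cover, every cover of its torso is a cover of $A$.

**Lemma 6.** *Every inclusion-minimal cover has $O(k^5|Z|)$ vertices.*

*Proof.* We may assume $Z\neq\emptyset$. By the preceding observation, it suffices to show that every pair $(A,Z)$ has some cover of size at most $5k^4(2k+1)\max\{1,|Z|-2k\}$. We use induction on $|Z|$.

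*Case 1: Some separation $(L,R)$ of order less than $k$ has more than $2k$ members of $Z$ in each of $L\setminus R$ and $R\setminus L$.* Put $Z_L=(Z\cap L)\cup(L\cap R)$, and define $Z_R$ likewise. Both sizes lie strictly between $2k$ and $|Z|$, and their sum is at most $|Z|+2k$.

The union of covers for $(A[L],Z_L)$ and $(A[R],Z_R)$ is a cover for $(A,Z)$. Indeed, we can replace a separation on each side separately, and the replacements agree on $L\cap R$. The bound follows by induction.

*Case 2: There is no such separation.* Replace $A$ by the torso of a minimal cover. We remain in Case 2. Now, for every $v\notin Z$, some trace has minimum order less than $k$, and all its minimum separations have $v\in L\cap R$. Fix one of them, named so that $|Z\cap L|<3k$, and put $C=(L\cap R)\setminus Z$.

Define a digraph, independent of $v$, as follows. Direct the edges of $A-Z$ both ways. Replace each $z\in Z$ by $k$ sources with arcs to its neighbors outside $Z$. For each $u\notin Z$, add a sink $u'$ with the same in-neighbors as $u$. Write $\widehat S$ for the sources that replace $S\subseteq Z$.

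Call a set of nodes independent if disjoint paths from sources end at its members. This matroid is a gammoid, and gammoids are representable over every infinite field (Mason 1972). Fix a representation in $\mathbb Q^{k|Z|}$, and let $b_u$ represent $u'$. Put

$$F_R=C\cup\widehat{Z\cap R},\qquad F_L=C\cup\widehat{Z\cap L}.$$

We claim that $F_R\cup\{v'\}$ is independent. Otherwise, Menger's theorem gives a set $C'$ with $|C'|\le|C|$ that meets all paths from $\widehat{Z\setminus R}$ to $C\cup\{v'\}$. We may drop all sources from $C'$, since each $z$ has a copy outside $C'$.

Every path of $A$ from $Z\setminus R$ to $Z\setminus L$ with no inner vertex in $Z$ meets $C$, and hence meets $C'\setminus\{v'\}$. Thus $C'\setminus\{v'\}$ can replace $C$ in a separation with the same trace. By minimality, $v'\notin C'$ and $v\in C'$. But $v'$ has the same in-neighbors as $v$, so $C'\setminus\{v\}$ already meets all paths from $\widehat{Z\setminus R}$ to $v$. It therefore meets all paths to $C$ and gives a smaller separation, a contradiction.

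Symmetrically, $F_L\cup\{v'\}$ is independent. If $u\in R\setminus(L\cup Z)$, every path from a source to $u'$ meets $F_R$, so $F_R$ spans $u'$. Likewise, $F_L$ spans $u'$ if $u\in L\setminus(R\cup Z)$.

Each set $F_L\cup\{v'\}$ has at most $4k^2$ elements. A generic linear map $\pi$ into $\mathbb Q^{4k^2}$ keeps all these sets independent. Assign distinct rational numbers $\xi_u$ to the vertices. For each $v\notin Z$, choose

- a linear functional $\varphi_v$ that vanishes on $F_R$ but not on $b_v$,
- a linear functional $\psi_v$ that vanishes on $\pi(F_L)$ but not on $\pi(b_v)$, and
- a polynomial $\chi_v$ of degree less than $k$ that vanishes at $\xi_u$ for $u\in C\setminus\{v\}$ but not at $\xi_v$.

The matrix with entries $\varphi_v(b_u)\,\psi_v(\pi b_u)\,\chi_v(\xi_u)$, for $u,v\notin Z$, is diagonal with nonzero diagonal. It is an entrywise product of matrices of ranks at most $k|Z|$, $4k^2$, and $k$. Hence $|V(A)\setminus Z|\le4k^4|Z|$. The bound follows, since $|Z|\le(2k+1)\max\{1,|Z|-2k\}$. ∎

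We now shrink $A$. Apply Lemma 5, and let $Z$ consist of $W$ and the remaining marked vertices, so that $|Z|=O(qkw)$. Starting from $V(A)$, delete vertices one at a time to reach a minimal cover. Each test takes minimum-cut computations for $3^{|Z|}$ traces. Form the torso of this cover.

Nagamochi and Ibaraki (1992) find in polynomial time, in any simple graph with $n'$ vertices, a spanning subgraph with at most $kn'$ edges that preserves all local vertex-connectivities up to $k$. The ends of an omitted edge are then joined by $k$ internally disjoint paths, so the separations of order less than $k$ do not change. Apply this to the torso. Finally, replace each edge by $k$ parallel paths of length two, which makes the marked vertices nonadjacent.

The resulting fragment $A'$ has at most $M=O(qk^8w)$ vertices and edges. For each trace on $Z$, the minimum order, truncated at $k$, is the same in $A'$ as in $A$. A violation of demand $j$ is a separation of order less than $k_j$ with a $j$-terminal and $r_j$ strictly on opposite sides. Its restriction to either fragment can be exchanged for a separation of the other with the same trace and no larger order. Hence $A'$ is equivalent to $A$.

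#### Step 4: The signature

Apply the scheme of Lemma 4 to $A'\cup Y$. Assign to $A'$ the rows contributed by its edges and by its vertices outside $W$. Assign all other rows to $Y$.

Let $\sigma$ be a labeling of $A'$, and let $S$ be a set of unknowns owned by $W$. Define $\omega_S(\sigma)$ as the determinant of the rows of $A'$ on the columns in $S$ and those owned by $V(A')\setminus W$. For a labeling $\sigma'$ of $Y$, define $\eta_S(\sigma')$ as the determinant of the rows of $Y$ on the remaining columns. A nonsquare matrix gives zero.

The rows of each side vanish on the columns owned by the other side's vertices outside $W$. By Laplace expansion, two labelings that agree on $W$ are together accepted exactly when

$$(4)\qquad\sum_S\pm\,\omega_S(\sigma)\,\eta_S(\sigma')\ne0,$$

where the signs depend only on $S$.

Each $\omega_S(\sigma)$ has degree at most $dM$ in at most $kM$ indeterminates. There are at most $2^{dM+kM}$ monomials of this degree and $2^{O(dM)}$ labelings. Expansion by minors, with one table entry per set of columns, computes all these polynomials in time $2^{O(dM)}=2^{O(m)}$.

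Index the coordinates of $\mathbb Q^D$ by triples $(\theta,S,\zeta)$. Here $\theta$ is a labeling of $W$, and $\zeta$ is a monomial of degree at most $dM$ in the indeterminates of $W$. Thus $D=2^{O(m)}$.

The signature $\Phi(A)$ has one vector for each labeling $\sigma$ and each monomial $\zeta'$ of degree at most $dM$ in the indeterminates of $V(A')\setminus W$. Its entry at $(\theta,S,\zeta)$ is the coefficient of $\zeta\zeta'$ in $\omega_S(\sigma)$ if $\theta=\sigma|_W$, and zero otherwise.

Let $K_Y$ be the subspace of vectors $\phi$ such that every labeling $\sigma'$ of $Y$ satisfies

$$\sum_{S,\zeta}\pm\,\phi(\sigma'|_W,S,\zeta)\,\zeta\,\eta_S(\sigma')=0.$$

The polynomials $\eta_S$ contain no indeterminate of $V(A')\setminus W$. So (4) holds exactly when the coefficient of some $\zeta'$ in it is nonzero. Hence $A'\cup Y$ has an accepted labeling exactly when $\Phi(A)\not\subseteq K_Y$. Lemma 4 and the equivalence of $A$ and $A'$ give (2). ∎

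### Proof for Theorem 3

Equivalence is defined over all completions. It is therefore preserved when we add a boundary vertex or an edge, shrink the boundary, or join fragments. Each stored fragment is thus equivalent to the subdivision of its partial network.

We prove the following invariant by induction. Suppose that a partial network at $\nu$ extends to a feasible network by a subgraph $Y$ of the rest of $G$. Then some kept entry with the same key and at least the same weight also extends by $Y$.

The invariant for the children gives such a candidate $A$. At a join, we replace the two parts one after the other, each time including the other part in the completion. If $A$ is discarded, then $\Phi(A)$ lies in the span of the signatures of kept entries that are at least as heavy. By (2), $\Phi(A)\not\subseteq K_Y$, so one of these signatures is not contained in $K_Y$. That entry extends by $Y$. At the root, the invariant gives optimality.

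Each kept entry increases the dimension of $U$, so at most $D$ entries are kept per key. A node has $2^{O(w)}D^2$ candidates, each with a fragment of size $O(M)$. The signatures consist of integers with $\mathrm{poly}(m)$ bits. Each node therefore takes $2^{O(m)}$ operations.

For a budget, we add the cost to the key and drop candidates that cost more than $B$. A join then considers at most $(B+1)^2$ pairs of costs. ∎

### Proof for Theorem 4

Fix a prefix of the variable order. Two assignments to this prefix whose families of feasible continuations are nonempty and different must lead to different nodes.

Let $W$ be the side of $G$ with $w$ vertices. Call a vertex on the other side *early* if all its edges lie in the prefix, *late* if none does, and *split* otherwise. Choose the shortest prefix with $w/2$ early vertices.

Suppose first that at least $w/2$ vertices are late, and fix $w/2$ of them. For perfect matchings $\mu,\nu$ on $W$, form a subgraph that realizes the pairs of $\mu$ through the early vertices and those of $\nu$ through the fixed late vertices. All these subgraphs have the same vertex set. Such a subgraph is 2-vertex-connected exactly when $\mu\cup\nu$ is a single cycle.

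Given $\mu\ne\mu'$, choose a pair in $\mu'\setminus\mu$, and extend it to a perfect matching $\nu$ such that $\mu\cup\nu$ is a single cycle. That pair is a separate component of $\mu'\cup\nu$. The $(w-1)!!$ matchings therefore lead to different nodes.

Otherwise, at least $w^4$ vertices are split. At least $w^2$ of them share an ordered pair $(s,t)$ of distinct vertices of $W$ such that their edges to $s$ lie in the prefix and their edges to $t$ do not. For each subset $Q$ of these vertices with $|Q|\ge2$, the complete bipartite graph between $\{s,t\}$ and $Q$ is 2-vertex-connected. Combining the prefix for $Q$ with the suffix for another such subset leaves a vertex of degree one. This gives at least $2^{w^2}-w^2-1\ge(w-1)!!$ nodes. ∎
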